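# The Optimal Schedule for Random Givens Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast substitutes for a Haar-distributed orthogonal matrix are often built by multiplying Givens rotations with independent uniform angles. Such methods differ in how they choose the planes of rotation. We determine the best choice. There is an explicit constant $c_\star\approx3.19$ such that no choice of planes, deterministic or random, makes every unit vector in $\mathbb R^d$ close to uniform in total variation using $(c_\star-\epsilon)\,d\log d$ rotations. The structured Givens products of Choromanski, Rowland, Chen and Weller attain this bound, with cutoff: asymptotically, five of them suffice and four do not. We also show that $\mathcal O(k)$ of them randomise any $k\le d^{1/15}$ vectors jointly. A constant number therefore reproduces the mean squared error of exact orthogonal Monte Carlo for every bounded integrand.

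## 1. Introduction

Orthogonal Monte Carlo (OMC) estimates an expectation under an isotropic distribution by taking its sample directions from a Haar orthogonal matrix (Yu et al., 2016). Such matrices are expensive to draw and to apply, so approximate (AOMC) methods replace them by structured random matrices.

Choromanski et al. (2019) described the main AOMC methods as products of random Givens transformations, and asked which should be preferred. Their framework suggested a new method, the *structured Givens product* (SGP). It keeps the independent uniform angles of Kac's random walk, but chooses its planes as the fast Fourier transform does. It performed well in their comparisons with the uniform distribution on the sphere, though it was given no guarantee.

We show that its choice of planes is asymptotically the best possible. Our contributions are as follows.

1. We prove a lower bound of $(c_\star-o(1))\,d\log d$ rotations that holds for every choice of planes; see Theorem 3.1.
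2. We show that repeated SGPs attain this bound from every starting vector; see Theorem 3.2. Kac's random walk needs about 22% more rotations.
3. We show that $\mathcal O(kd\log d)$ rotations in this arrangement randomise $k$ vectors jointly; see Theorem 3.3. For fixed $k$ this is the optimal order.
4. We transfer the moments of the exact OMC error to SGPs, for all bounded integrands; see Corollary 3.4.

## 2. Approximate Orthogonal Monte Carlo

Write $\mathbf G[i,j,\theta]$ for the rotation by $\theta$ in the plane of coordinates $i$ and $j$. Write $\sigma$ for the uniform distribution on $S^{d-1}$, and $\mathrm{TV}$ for total variation distance between laws. Logarithms are natural.

**Definition 2.1.** *A* schedule *of length $N$ is a possibly random sequence of pairs $(I_s,J_s)_{s=1}^N$ of distinct coordinates. Its matrix is*
$$\mathbf M=\mathbf G[I_N,J_N,\theta_N]\cdots\mathbf G[I_1,J_1,\theta_1],$$
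*where the angles are i.i.d. $\mathrm{Unif}([0,2\pi))$ and independent of the schedule.*

**Problem 2.2.** *Find the shortest schedule for which $\mathrm{TV}(\mathbf{Mx},\sigma)$ is small for every $\mathbf x\in S^{d-1}$.*

### 2.1. Kac's Random Walk

Kac's walk draws the pairs independently and uniformly. Pillai & Smith (2017) showed that it mixes on the sphere in $\Theta(d\log d)$ steps. Jain & Mizgerd (2026) proved cutoff. From a coordinate vector it occurs at about $3.89\,d\log d$ steps, a constant determined by a branching random walk.

For several vectors, see Pillai et al. (2026). Chen et al. (2026) study the complex parallel walk, which rotates all pairs of a random perfect matching at once. They show that $k$ vectors mix in $\mathcal O((k+\log d)\log d)$ such layers.

### 2.2. Structured Givens Products

Let $d=2^L$, and index the coordinates by $\mathbb F_2^L$.

**Definition 2.3** (SGP chain)**.** *Layer $s$ pairs the coordinates whose indices differ only in bit $s\bmod L$, called the* direction *of the layer. It rotates each of these $d/2$ pairs by an independent uniform angle. We write $\mathbf S_t$ for the product of the first $t$ layers.*

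We call $L$ consecutive layers a *sweep*. One sweep is the SGP of Choromanski et al. (2019), who randomised a parametrisation of Mathieu & LeCun (2014).

The closest earlier result is due to Shou & Gorshkov (2026). They show that the complex version of this chain mixes on the sphere in $\Theta(\log d)$ layers in Wasserstein distance, and remark that an upgrade to total variation should be possible. The discrete analogue is the Thorp shuffle, which mixes in a bounded number of sweeps (OpenAI, 2026). Our proofs use neither result.

## 3. Approximation Theory

A uniform rotation splits the squared length of a pair into fractions $U$ and $1-U$, where $U\sim\mathrm{Beta}(\frac12,\frac12)$. Define
$$m(b)=2\,\mathbb E[U^b]=\frac{2\,\Gamma(b+\frac12)}{\sqrt\pi\,\Gamma(b+1)},\qquad \gamma=\max_{b\ge1}\frac{-\log m(b)}{b}\approx0.1567,\qquad c_\star=\frac1{2\gamma}\approx3.19 .$$
If a unit mass is split independently in this way for $t$ generations, its largest fragment has size $e^{-(\gamma+o(1))t}$ (Biggins, 1976). In a Givens product, fragments also merge, and different fragments may meet very different numbers of rotations. Our first result shows that no schedule can exploit this. Proofs are deferred to the Appendix.

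### 3.1. A Lower Bound for All Schedules

**Theorem 3.1.** *Fix $\epsilon\in(0,1)$. Uniformly over schedules of length $N\le(1-\epsilon)c_\star d\log d$,*
$$\sup_{\mathbf x\in S^{d-1}}\mathrm{TV}(\mathbf{Mx},\sigma)\to1\qquad\text{as }d\to\infty .$$

For comparison, the entropy argument of Ailon (2013), which allows arbitrary angles, gives the constant $1/(2\log2)\approx0.72$.

### 3.2. Cutoff for Structured Givens Products

**Theorem 3.2** (Optimality of the SGP chain)**.** *Fix $\epsilon\in(0,1)$. There is $c>0$ such that, for all large $d=2^L$ and all $t\ge(1+\epsilon)\gamma^{-1}\log d$,*
$$\sup_{\mathbf x\in S^{d-1}}\mathrm{TV}(\mathbf S_t\mathbf x,\sigma)\le d^{-c}.$$
*If instead $t\le(1-\epsilon)\gamma^{-1}\log d$, then $\mathrm{TV}(\mathbf S_t\mathbf e_j,\sigma)\to1$ for every coordinate vector $\mathbf e_j$.*

The cutoff is at $c_\star d\log d$ rotations, so Theorems 3.1 and 3.2 solve Problem 2.2 to first order when $d$ is a power of two. It falls at $(\log2)/\gamma\approx4.42$ sweeps.

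The upper bound writes the law of $\mathbf S_t\mathbf x$ as an approximate mixture of product distributions and applies a truncated second moment argument. This plan, and the role of the largest fragment, follow Jain & Mizgerd (2026). The mixture is related to the hidden temperatures of De Masi et al. (2024).

Two further difficulties arise here. An arbitrary starting vector is not such a mixture, so we use an exact nonlinear representation (Lemma C.1). The chain is also not symmetric under all permutations of the coordinates, so we work with the symmetries of a binary tree and control the error at every height of that tree.

### 3.3. Several Samples

The variance of an OMC estimator depends on the joint law of two columns, and its $k$-th moment on that of $k$ columns. Let $\mathbf Q$ be Haar distributed on $\mathscr O(d)$.

**Theorem 3.3.** *There are absolute constants $C,d_0$ with the following property. Let $d=2^L\ge d_0$, $k\le d^{1/15}$ and $q\in\mathbb N$. If $t\ge CqkL$, then every $\mathbf X\in\mathbb R^{d\times k}$ with orthonormal columns satisfies*
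$$\mathrm{TV}(\mathbf S_t\mathbf X,\mathbf{QX})\le d^{-q}.$$

For fixed $k$ this is $\mathcal O(\log d)$ layers, against the $\mathcal O(\log^2d)$ that Chen et al. (2026) obtain with random matchings.

**Corollary 3.4.** *Let $\mu$ be isotropic, and let $R_1,\dots,R_d$ be independent draws from its radial law. For measurable $f$ with $|f|\le1$, put*
$$\mathrm{err}(\mathbf M)=\frac1d\sum_jf(R_j\mathbf{Me}_j)-\int f\,\mathrm d\mu .$$
*Under the hypotheses of Theorem 3.3,*
$$\big|\mathbb E[\mathrm{err}(\mathbf S_t)^k]-\mathbb E[\mathrm{err}(\mathbf Q)^k]\big|\le2^{k+1}d^{-q}.$$

Indeed, given the radii, the $k$-th power is an average of functions of at most $k$ columns, each bounded by $2^k$. Taking $k=2$, any inverse-polynomial gain in mean squared error of exact OMC over i.i.d. sampling survives with $\mathcal O(d\log d)$ rotations.

## 4. Conclusion

Among all products of Givens rotations with independent uniform angles, repeated structured Givens products randomise a vector asymptotically fastest. They also randomise any fixed number of vectors at the optimal order of cost.

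The results are asymptotic, and we have not optimised the dimension at which they take effect. The lower bound does not cover dependent or non-uniform angles. For $k\ge2$ we have not determined the leading constant.

---

# Appendix

Throughout, $d$ is large, and the constants $C,c>0$ may change from line to line. We write $\|\cdot\|_b$ for the $\ell^b$ norm of a vector, $\|\cdot\|_{L^p}$ for the norm of a random variable, and $\bar r$ for the average of the coordinates of $r$.

## A. Preliminaries

**Energies.** Call $y_i=x_i^2$ the *energy* of coordinate $i$. A uniform rotation makes the direction within its plane uniform and independent of the past. The energies therefore evolve by
$$(y_i,y_j)\mapsto\big(U(y_i+y_j),\,(1-U)(y_i+y_j)\big),\tag{1}$$
with an independent $U\sim\mathrm{Beta}(\frac12,\frac12)$ for each rotation.

After any layer of the SGP chain, the signs are independent and uniform given the energies. The same holds under $\sigma$, where the energies are i.i.d. $\mathrm{Gamma}(\frac12)$ variables divided by their sum. It is thus enough to compare energies.

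Distance to equilibrium does not increase with $t$. The largest distance between the laws from two starting points is submultiplicative over blocks of complete sweeps.

**The constant.** The function $\psi=-\log m$ is strictly concave, so $b\psi'(b)-\psi(b)$ is strictly decreasing. We have
$$\psi(\tfrac52)=\log\tfrac{15\pi}{32},\quad\psi'(\tfrac52)=\tfrac{47}{30}-2\log2,\quad\psi(3)=\log\tfrac85,\quad\psi'(3)=2\log2-\tfrac{37}{30}.$$
Hence $b\psi'-\psi$ changes sign between $\frac52$ and $3$, at the maximiser $\beta$ of $\psi(b)/b$. Bounding $\gamma$ below by $\psi(3)/3$, and above using the tangent to $\psi$ at $3$, gives
$$\tfrac52<\beta<3,\qquad0.1566<\gamma<0.1575,\qquad m(\beta)=e^{-\beta\gamma}.\tag{2}$$

## B. Proof of Theorem 3.1

Choose $\gamma'>\gamma$ and $\delta\in(0,\frac12)$ with $(1-\epsilon/2)\gamma'/\gamma\le1-2\delta$. Put $B=4/\delta$ and $\alpha=1/(2B)$.

For $\kappa>0$, let $\phi(z)=z$ for $z\ge0$, and let $\phi'(z)=\min(1-2\kappa z,B)$ for $z\le0$. Set $w(x)=e^{\phi(\log x)}$ and $w(0)=0$. Since $w(x)/x$ is nondecreasing, $w$ is superadditive. Also $x-1\le w(x)\le Cx^B$. For $x>0$ and $a\in\mathbb R$, define
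$$R=\frac{w(xUe^{\gamma'+a})+w(x(1-U)e^{\gamma'-a})}{w(x)}.$$

**Lemma B.1.** *There are $\kappa,\eta,H,x_0>0$ such that, for all $a$:*

*(i) $\mathbb E\min(R,H)\ge1+\eta$ for all $x>0$;*

*(ii) $\mathbb E[R^{-\alpha}]\le1$ for all $x\ge x_0$.*

*Proof.* By symmetry assume $a\ge0$.

(i) The event $Ue^{\gamma'}\ge1$ has probability $p_0>0$. On it $R\ge e^a$, because $\phi'\ge1$. This settles the case $e^a\ge2/p_0$, provided $H\ge2/p_0$.

Otherwise $a$ lies in a compact interval. Put $b=\phi'(\log x)\in[1,B]$, $z_1=\log U+\gamma'+a$ and $z_2=\log(1-U)+\gamma'-a$. Since $\phi''\ge-2\kappa$,
$$\mathbb E\min(R,H)\ge\mathbb E\min\big(e^{bz_1-\kappa z_1^2}+e^{bz_2-\kappa z_2^2},\,H\big).$$
As $\kappa\downarrow0$ and $H\uparrow\infty$, the right side increases to $m(b)e^{b\gamma'}\cosh(ab)\ge e^{\gamma'-\gamma}>1$. By Dini's theorem the convergence is uniform in $(a,b)$.

(ii) Let $x>1$, $W=U(1-U)$ and $R_0=e^{\gamma'}(Ue^a+(1-U)e^{-a})$, so that $R_0\ge2\sqrt W$. The identity $\int_0^{2\pi}(e^a\cos^2\theta+e^{-a}\sin^2\theta)^{-1}\mathrm d\theta=2\pi$ and Jensen's inequality give $\mathbb E[R_0^{-\alpha}]\le e^{-\alpha\gamma'}$.

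If $W\ge1/x$, then $R\ge R_0-2/x\ge(1-x^{-1/2})R_0$. In all cases one argument of $w$ in the numerator is at least $x\sqrt W$, so $R\ge W^{B/2}$. Thus
$$\mathbb E[R^{-\alpha}]\le(1-x^{-1/2})^{-\alpha}e^{-\alpha\gamma'}+\mathbb E[W^{-1/4};W<1/x].$$
This is below $1$ for large $x$, since $W^{-1/4}$ is integrable. ∎

**Remaining depth.** Define $n_N\equiv0$ and work backwards. If rotation $s$ acts on $\{i,j\}$, set
$$n_{s-1}(i)=n_{s-1}(j)=1+\tfrac12\big(n_s(i)+n_s(j)\big),$$
and leave the other values unchanged. Then $\sum_in_0(i)=2N$.

Call $i$ *shallow* if $n_0(i)\le(1-\epsilon/2)\gamma^{-1}\log d$. By Markov's inequality, at least a fraction $\epsilon/2$ of the coordinates are shallow. Averaging over sets of size $\lceil\log d\rceil$, some deterministic such set contains a shallow coordinate with probability $1-o(1)$. Start with the energy spread equally over this set, and condition on a schedule for which the set contains a shallow coordinate.

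**A supermartingale.** Put
$$z_i(s)=d^{1-\delta}y_i(s)e^{-\gamma'n_s(i)},\qquad V_s=\sum_iw(z_i(s)).$$
Then $V_0\ge d^\delta/\lceil\log d\rceil$.

Consider rotation $s$, acting on $\{i,j\}$. Let $x=z_i(s-1)+z_j(s-1)$ and $v=w(z_i(s-1))+w(z_j(s-1))\le w(x)$. Both inputs have the same remaining depth. By (1), the outputs are therefore $xUe^{\gamma'+a}$ and $x(1-U)e^{\gamma'-a}$, where $a$ depends only on the schedule. If $x=0$ nothing changes. Otherwise, with $\lambda=v/V_{s-1}\in[0,1]$,
$$V_s\ge V_{s-1}(1-\lambda+\lambda R).$$

Suppose $V_{s-1}\ge K$, for a large constant $K$.

- If $x\ge x_0$, convexity in $\lambda$ and (ii) give $\mathbb E(1-\lambda+\lambda R)^{-\alpha}\le1$.
- If $x<x_0$, then $\lambda\le x_0/K$. Taylor's theorem and (i) bound the same expectation by $1-\alpha\eta\lambda+CH^2\lambda^2\le1$.

So $V_s^{-\alpha}$, stopped when $V_s$ first falls below $K$, is a supermartingale. Hence $\mathbb P(V_N<K)\le(K/V_0)^\alpha\to0$.

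If $V_N\ge K\ge1$, then $w(x)\le Cx^B$ forces $\max_iy_i(N)\ge c\,d^{-1+3\delta/4}$. Under $\sigma$ this event has probability $o(1)$, which proves the theorem. ∎

For the SGP chain $n_0\equiv t$, so any single coordinate can serve as the starting set. This proves the second statement of Theorem 3.2.

## C. Proof of the Upper Bound in Theorem 3.2

By monotonicity we may assume $\epsilon\le0.01$ and $t=\lceil(1+\epsilon)\gamma^{-1}\log d\rceil$. By (2), $4L<t<9L/2$. Let $p=y(0)$ be the initial energies. All estimates below are uniform in $p$.

### C.1. An exact representation

An *averaging layer* $P_s$ uses the pairs of layer $s$. On each pair it replaces both entries $r_i,r_j$ by $Vr_i+(1-V)r_j$, with an independent $V\sim\mathrm{Beta}(\frac12,\frac12)$. Let $P=P_t\cdots P_1$. Almost surely all its entries are positive.

**Lemma C.1.** *The energies can be realised as*
$$y_i(t)=G_i\sum_jp_j\frac{P_{ij}}{(G^\top P)_j},\tag{3}$$
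*where $G$ has i.i.d. $\mathrm{Gamma}(\frac12)$ entries and is independent of $P$.*

*Proof.* This is a Burke-type reversal, as in Seppäläinen (2012). Let $G(0)$ have i.i.d. $\mathrm{Gamma}(\frac12)$ entries, independent of the variables $U$. Evolve it by (1), using the same $U$ as for $y$. At each rotation record the input ratio $V=G_i/(G_i+G_j)$.

The variables $V$, $G_i+G_j$ and $U$ are independent. So $V$ and the two outputs are independent, with laws $\mathrm{Beta}(\frac12,\frac12)$, $\mathrm{Gamma}(\frac12)$ and $\mathrm{Gamma}(\frac12)$. By induction, all recorded ratios and the entries of $G=G(t)$ are independent with these laws.

The ratios $r_i=y_i/G_i$ satisfy $r(s)=P_sr(s-1)$, while $G(s-1)^\top=G(s)^\top P_s$. Substituting $r_j(0)=p_j/(G^\top P)_j$ gives (3). ∎

### C.2. Decay under averaging

Form a binary tree whose nodes of height $h$ are the subcubes spanned by the directions of layers $t-h+1,\dots,t$. The direction of layer $t-h+1$ splits such a node $u$ into children $u0$ and $u1$. Define the orthonormal Haar coefficients of a vector $r$, and a seminorm, by
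$$c_u(r)=2^{-h/2}\Big(\sum_{i\in u0}r_i-\sum_{i\in u1}r_i\Big),\qquad[r]=\|r-\bar r\|_\beta+\|(c_u(r))_u\|_\beta .$$

**Lemma C.2.** *For $2L\le t\le9L/2$ and any $j$, the vector $r=P\mathbf e_j$ satisfies*
$$\mathbb E\|r-\bar r\|_2^2\le(3/4)^t,\qquad\big\|[r]\big\|_{L^{10/9}}\le d^{o(1)}e^{-\gamma t}.$$

*Proof.* Let $r(s)=P_s\cdots P_1\mathbf e_j$, with natural filtration $\mathcal F_s$. The average $\mu_s=\overline{r(s)}$ is a martingale; set $\mu_{-1}=\mu_0=1/d$. For $s\ge L-1$ put
$$f_s=r(s)-\mu_{s-L+1},\qquad f_s^+=r(s+1)-\mu_{s-L+1}.$$
During the first sweep no pair has two nonzero inputs, so $\mathbb E\|r(L-1)\|_b^b=m(b)^{L-1}$. Since $m(\beta)\ge2^{1-\beta}$, this gives
$$\mathbb E\|f_{L-1}\|_2^2\le(3/4)^{L-1},\qquad\mathbb E\|f_{L-1}\|_\beta^\beta\le Cm(\beta)^{L-1}.$$

Write $\mathbb E'$ for expectation given $\mathcal F_{s-L+1}$. The next $L-1$ layers act independently on the two half-cubes separated by the direction of layer $s+1$. By induction over these layers, all entries of $r(s)$ in one half have the same conditional law. Its mean is the average of $r(s-L+1)$ over that half.

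The entries $X,Y$ of $f_s$ on a pair of layer $s+1$ are therefore conditionally independent, with
$$\mathbb E'X=-\mathbb E'Y,\qquad\mathbb E'\|f_s\|_b^b=\tfrac d2\big(\mathbb E'|X|^b+\mathbb E'|Y|^b\big).$$

*Second moment.* We have
$$\mathbb E'(VX+(1-V)Y)^2=\tfrac38(\mathbb E'X^2+\mathbb E'Y^2)+\tfrac14\,\mathbb E'X\,\mathbb E'Y,$$
and the last term is nonpositive. By orthogonality of martingale increments,
$$\mathbb E\|f_{s+1}\|_2^2+d\,\mathbb E(\mu_{s-L+2}-\mu_{s-L+1})^2=\mathbb E\|f_s^+\|_2^2\le\tfrac34\,\mathbb E\|f_s\|_2^2.\tag{4}$$
This proves the first claim. It also shows that
$$K_s=(4/3)^s\Big(\mathbb E\big[\|f_s\|_2^2\,\big|\,\mathcal F_{s-L+1}\big]+d(\mu_{s-L+1}-\mu_{s-L})^2\Big)$$
has mean at most $1$. Thus $H_s=1+\sum_{u=L-1}^sK_u$ is nondecreasing and $\mathcal F_{s-L+1}$-measurable, with mean at most $5L$.

*Moment of order $\beta$.* Fix $\eta>0$. For $a,b\ge0$,
$$(a+b)^\beta\le(1+\eta)(a^\beta+b^\beta)+C_\eta(ab)^{\beta/2}.$$
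Conditional independence and $\beta/2\le2$ then give
$$\mathbb E'\|f_s^+\|_\beta^\beta\le(1+\eta)m(\beta)\,\mathbb E'\|f_s\|_\beta^\beta+C_\eta d^{1-\beta/2}\big(\mathbb E'\|f_s\|_2^2\big)^{\beta/2}.$$
Also,
$$\|f_{s+1}\|_\beta^\beta\le(1+\eta)\|f_s^+\|_\beta^\beta+C_\eta d\,|\mu_{s-L+2}-\mu_{s-L+1}|^\beta .$$
So $M_s=\mathbb E[\|f_s\|_\beta^\beta H_s^{-\beta/2}]$ satisfies
$$M_{s+1}\le(1+\eta)^2e^{-\beta\gamma}M_s+C_\eta d^{1-\beta/2}(3/4)^{s\beta/2}.$$

For $s\le9L/2$, (2) gives
$$s\big(\gamma-\tfrac12\log\tfrac43\big)\le0.09\log d\le\big(\tfrac12-\tfrac1\beta\big)\log d .$$
The last term of the recursion is therefore at most $C_\eta e^{-\beta\gamma s}$. As $\eta$ is arbitrary, $M_s\le d^{o(1)}e^{-\beta\gamma s}$.

Put $g_s=r(s)-\mu_s$, so that $\|g_s\|_\beta\le2\|f_s\|_\beta$. Since $\frac1\beta+\frac12\le\frac9{10}$, Hölder's inequality yields
$$\big\|\,\|g_s\|_\beta\big\|_{L^{10/9}}\le2M_s^{1/\beta}(\mathbb EH_s)^{1/2}\le d^{o(1)}e^{-\gamma s}.\tag{5}$$

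*Haar coefficients.* Let $u$ have height $h$. Just after layer $t-h+1$, its two children have equal sums. Each later pair inside $u$ lies in one child, and changes that child's sum by $(2V-1)(r_i-r_j)$.

Let $c_{u,s}$ be the contribution of layer $s+1$ to $c_u(r(t))$, for $t-h<s<t$. Given $\mathcal F_s$, the factors $2V-1$ are independent, symmetric and bounded. Khintchine's and Hölder's inequalities give
$$\mathbb E\Big[\sum_{u\text{ of height }h}|c_{u,s}|^\beta\,\Big|\,\mathcal F_s\Big]\le C2^{-h\beta/2}\sum_u\Big(\sum_{i\in u}g_s(i)^2\Big)^{\beta/2}\le C2^{-h}\|g_s\|_\beta^\beta .$$
By (2), $2^{-h/\beta}e^{-\gamma s}\le e^{-\gamma t}$ whenever $s>t-h$. Summing over the at most $L^2$ pairs $(h,s)$ and using (5) completes the proof. ∎

### C.3. The normalised columns

Define $\xi_j\in\mathbb R^d$ by $P\mathbf e_j=\overline{P\mathbf e_j}\,(1+\xi_j)$, and put $\xi=\sum_jp_j\xi_j$. These vectors have mean zero. Call $P$ *good* if
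$$\max_j\|\xi_j\|_2\le2d^{0.7},\qquad\sum_jp_j\|\xi_j\|_2\le d^{0.1},\qquad[\xi]\le d^{-\epsilon/2}.\tag{6}$$

Let $\ell=\log^2d$ and $Z=\sum_iG_i$. Given $P$, Bernstein's inequality shows that with probability at least $1-d^{-1}$,
$$d/3\le Z\le d,\qquad\max_iG_i\le\ell,\qquad|\langle G-\tfrac12,v\rangle|\le\ell\|v\|_2,\tag{7}$$
where $v$ ranges over any list of at most $2d$ vectors determined by $P$.

**Lemma C.3.** *$P$ is good with probability at least $1-d^{-c}$.*

*Proof.* In the coupling of Lemma C.1, let $r^j(s)$ be the ratios for the start $y(0)=\mathbf e_j$. Then $r^j=r^j(t)$ satisfies
$$r^j-\overline{r^j}=\frac{\xi_j}{Z+\langle G,\xi_j\rangle}.\tag{8}$$

The initial ratio $1/G_j(0)$ has a heavy tail, but a bounded number of layers lightens it. Follow a path from $j$ through the first $40$ layers. At each rotation the path carries energy at most $1$ and its partner carries none. So $1/r^j$ increases by at least the partner's value of $G$.

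These partner values are determined by disjoint subcubes avoiding $j$. They are therefore independent $\mathrm{Gamma}(\frac12)$ variables, independent of $G_j(0)$. Each of the $2^{40}$ nonzero entries of $r^j(40)$ is thus at most the reciprocal of a $\mathrm{Gamma}(\frac{41}2)$ variable, and is bounded in $L^{20}$.

Now write
$$r^j=\sum_lr_l^j(40)\,P_t\cdots P_{41}\mathbf e_l .$$
Lemma C.2 applies to these $t-40$ layers after relabelling the directions. Hölder's inequality, which requires no independence, and (2) give
$$d\,\mathbb E[r^j]\le d^{-\epsilon+o(1)},\qquad d\,\big\|\,\|r^j-\overline{r^j}\|_2\big\|_{L^{20/11}}\le Cd(3/4)^{t/2}\le d^{0.09}.$$
Here $\mathbb E[r^j]$ is the expectation of the seminorm.

By a union bound, $d\|r^j-\overline{r^j}\|_2\le d^{0.7}$ for all $j$, except with probability $d^{1-0.61\cdot20/11}\le d^{-0.1}$. Suppose that this holds, and that (7) holds for the list $(\xi_j)$. Then (8) gives $\|\xi_j\|_2\le d^{-0.3}(d+\ell\|\xi_j\|_2)$, which implies the first condition in (6). The denominators in (8) are then at most $2d$. The other two conditions follow from the triangle and Markov inequalities. ∎

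### C.4. Removing the denominators

Let $\nu_\xi$ be the law of $((1+\xi_i)G_i)_i$, for fixed $\xi$.

**Lemma C.4.** *Given a good $P$, the law of $Zy(t)$ is within $d^{-c}$ of $\nu_\xi$ in total variation.*

*Proof.* Put $a_j=\langle G,\xi_j\rangle/Z$, and let $b_j=(1+\xi_j)/(1+\xi)$ coordinatewise. Since $\sum_jp_jb_j=1$, (3) becomes
$$Zy_i(t)=(1+\xi_i)\,G_i(1+\zeta_i),\qquad\zeta=-\sum_jp_j\frac{a_j}{1+a_j}\,b_j .$$
In the coordinates $u=\log G$, it suffices to show that $T(u)=u+\log(1+\zeta)$ nearly preserves the density $\pi(u)\propto\exp\sum_i(u_i/2-e^{u_i})$.

The map $T$ is injective. Indeed, $T(u)$ determines both $Z$ and $y(t)$. By (3), $y(t)$ is the gradient of
$$u\mapsto\sum_jp_j\log\sum_iP_{ij}e^{u_i}.$$
This function is strictly convex in every direction other than $(1,\dots,1)$. So $y(t)$ determines $u$ up to an additive constant, and $Z$ fixes the constant.

Let $E$ be the event (7) for the list $(\xi_j,b_j)_j$. We have $\|b_j\|_2\le Cd^{0.7}$ and $\partial a_j/\partial u_i=G_i(\xi_j(i)-a_j)/Z$. On $E$,
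$$|a_j|+\|\nabla a_j\|_2\le C\ell\|\xi_j\|_2/d=o(1).$$
By (6), each of $\|\zeta\|_2$, $|\langle G-\frac12,\zeta\rangle|$ and the nuclear norm of $\nabla\zeta$ is then at most $C\ell^2d^{-0.2}$. Hence on $E$ we have $\det\nabla T=1+\mathcal O(d^{-0.1})$, and
$$\log\frac{\pi(T(u))}{\pi(u)}=-\langle G-\tfrac12,\zeta\rangle+\mathcal O(\|\zeta\|_2^2)=\mathcal O(d^{-0.1}).$$
For every Borel set $A$, a change of variables gives
$$\mathbb P(u\in A)\ge(1-Cd^{-0.1})\,\mathbb P(T(u)\in A,\,E).$$
Since $\mathbb P(E^c)\le d^{-1}$, the lemma follows. ∎

### C.5. Averaging over the tree

The law of $P$ is invariant when its rows are permuted by an automorphism of the tree. To see this, consider the generator that swaps the children of a node of height $h$, by flipping one bit on that node. Moving it past layers $t,\dots,t-h+2$ only relabels their independent variables. It is then absorbed by $P_{t-h+1}$, whose rows agree on each pair.

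Goodness is invariant too. So we may replace $\nu_\xi$ by $\bar\nu=\mathbb E_\omega\nu_{\omega\xi}$, where $\omega$ is a uniform automorphism.

**Lemma C.5.** *If $\xi$ has mean zero and $[\xi]\le d^{-\epsilon/2}$, then $\mathrm{TV}(\bar\nu,\nu_0)\le Cd^{-\epsilon}$.*

*Proof.* Direct integration of the gamma densities gives
$$1+\chi^2(\bar\nu\,\|\,\nu_0)=\mathbb E_\omega\prod_i\big(1-\xi_i(\omega\xi)_i\big)^{-1/2}\le e^{\|\xi\|_4^4}\,\mathbb E_\omega e^{\langle\xi,\omega\xi\rangle/2}.$$
Write $c_u=c_u(\xi)$. Let $Q_v$ be the sum of $c_u^4$ over the subtree rooted at $v$, and let $Q$ be its value at the root. Since $\beta\le4$, both $Q$ and $\|\xi\|_4^4$ are at most $d^{-2\epsilon}$.

Let $\xi^v$ be the restriction of $\xi$ to $v$, minus its mean there. For nodes $v,v'$ of the same height $h$, put
$$z(v,v')=\log\mathbb E\,e^{\langle\xi^v,\omega\xi^{v'}\rangle/2},$$
where $\omega$ is a uniform isomorphism between the two subtrees. Jensen's inequality gives $z\ge0$. We claim that
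$$z(v,v')\le(1+1/L)^h(Q_v+Q_{v'})/8 .$$

This is trivial for leaves. For the inductive step, write $z_{ab}=z(va,v'b)$ and $\hat z=\frac12\sum_{a,b}z_{ab}$. Conditioning on how the children are matched,
$$z(v,v')=\hat z+\log\cosh\frac{c_vc_{v'}+z_{00}+z_{11}-z_{01}-z_{10}}2\le\hat z+\hat z^2+\frac{c_v^4+c_{v'}^4}8 .$$
By induction,
$$\hat z\le(1+1/L)^{h-1}(Q_v+Q_{v'}-c_v^4-c_{v'}^4)/8\le Q\le1/L .$$
This proves the claim. At the root it gives $z\le Q$, so $\chi^2(\bar\nu\,\|\,\nu_0)\le Cd^{-2\epsilon}$. ∎

By Lemmas C.3–C.5, $Zy(t)$ is within $d^{-c}$ of $\nu_0$. Dividing each vector by the sum of its entries proves Theorem 3.2. ∎

## D. Proof of Theorem 3.3

Rescale the frames to lie on the connected manifold $\mathcal V=\{\mathbf X:\mathbf X^\top\mathbf X=d\mathbf I\}$, with the Frobenius norm $|\cdot|$. A tangent vector $\boldsymbol\Delta$ at $\mathbf X$ has $\boldsymbol\Delta^\top\mathbf X$ antisymmetric.

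We contract tangent vectors by shifting angles, an idea due to Oliveira (2009). We then pass to total variation through the differential of the product in its angles, as in Pillai & Smith (2026). The new step is a contraction by $1-c/k$ per layer, sustained over half a sweep.

### D.1. Shifting the angles

Let $\rho=1/(Kk)$, where $K$ is a large absolute constant. Suppose that a rotation receives rows $X,X'\in\mathbb R^k$ of the frame and rows $\Delta,\Delta'$ of the tangent vector. Put
$$N=\langle\Delta',X\rangle-\langle\Delta,X'\rangle,\qquad D=|X|^2+|X'|^2,\qquad\tau=-\frac{N}{\rho^{-1}+D}.$$
A *controlled* rotation replaces $(\Delta,\Delta')$ by $(\Delta-\tau X',\Delta'+\tau X)$, and then rotates both the frame and the tangent vector. An uncontrolled rotation uses $\tau=0$. Control changes $|\boldsymbol\Delta|^2$ by $2\tau N+\tau^2D$, so it lowers $|\boldsymbol\Delta|^2$ by at least
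$$\frac{N^2}{\rho^{-1}+D}\ge\max\big(\tau^2,\ \rho N^2-\rho^2N^2D\big).\tag{9}$$

Each $\tau$ depends only on earlier angles. For every real $u$, the shift $\theta\mapsto\theta+u\tau$ of all the angles therefore preserves their joint law. Differentiating at $u=0$ gives, for smooth $f$,
$$\partial_{\boldsymbol\Delta}\,\mathbb Ef(\mathbf S_t\mathbf X)=\mathbb E\langle\nabla f(\mathbf S_t\mathbf X),\boldsymbol\Delta_t\rangle,\tag{10}$$
where $\boldsymbol\Delta_t$ is the final tangent vector. Both $\boldsymbol\Delta_t$ and the shifts are linear in $\boldsymbol\Delta$.

### D.2. Contraction

Let $h_0=\lceil L/2\rceil$. A *round* consists of $n_0$ uncontrolled sweeps, followed by one sweep whose layers after the first $h_0$ are controlled. Here $n_0$ is an absolute constant such that $n_0$ sweeps bring any unit vector within $d^{-10}$ of $\sigma$. It exists by Theorem 3.2 and submultiplicativity.

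**Lemma D.1.** *From any $(\mathbf X,\boldsymbol\Delta)$, one round multiplies $\mathbb E|\boldsymbol\Delta|^2$ by at most $e^{-\rho L/100}$.*

*Proof.* Normalise $|\boldsymbol\Delta|^2=d$, and condition on the state at the start of the last sweep. After $h$ further layers, the subcubes spanned by the first $h$ directions have evolved independently. All rows $(X,\Delta)$ in one such subcube $v$ have the same conditional law. Under this law, define
$$\Sigma_v=\mathbb E\,XX^\top,\quad T_v=\mathbb E\,|X|^2XX^\top,\quad a_v=\mathbb E|\Delta|^2,\quad b_v=\mathbb E|\Delta|^2|X|^2 .$$
Write $\mathbb E\,\Delta X^\top=A_v+B_v$, with $A_v$ antisymmetric and $B_v$ symmetric.

*Initial estimates.* We claim that, with probability at least $1-d^{-1}$, every subcube at height $h_0$ satisfies $b_v\le4k$ and
$$0.9\,\mathbf I\preceq\Sigma_v\preceq1.1\,\mathbf I,\qquad T_v\preceq4k\,\mathbf I,\qquad|B_v|^2\le d^{-1/3}.\tag{11}$$

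Take a uniform vector of length $\sqrt d$ and a set of at least $\sqrt d$ of its coordinates. Their empirical second and fourth moments are within $d^{-0.21}$ of $1$ and $3$, except with probability $d^{-10}$. This follows from Rosenthal's inequality, after writing the vector as a normalised Gaussian.

Rescale the nonzero columns of $\mathbf X$ and $\boldsymbol\Delta$ to length $\sqrt d$. No control has acted yet, so the choice of $n_0$ transfers this estimate to every signed sum of two or four columns. By polarisation and a union bound, the following holds except with probability $d^{-8}$. On every subcube, all empirical mixed moments of orders two and four are within $Cd^{-0.21}$ of those of a centred Gaussian, whose covariance is the Gram matrix of the columns divided by $d$.

These empirical moments are bounded by $d^2$. By Markov's inequality, with probability at least $1-d^{-1}$ their conditional expectations are all within $d^{-1/5}$ of the Gaussian values. For the Gaussian, $\Sigma=\mathbf I$, $T=(k+2)\mathbf I$, $B=0$ and $b\le3k$. The errors in $\Sigma_v$ and $b_v$ are at most $kd^{-1/5}$, the error in $T_v$ is at most $k^2d^{-1/5}$, and $|B_v|^2\le kd^{-2/5}$. The claim follows from $k\le d^{1/15}$.

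*Propagation.* Use subscripts $0,1$ for the two children of $v$. Then $\Sigma_v$ and $B_v$ are the averages of their values on the children, and
$$A_v=\tfrac12(A_0+A_1)+\tfrac12\,\mathbb E\big[\tau(XX'^\top-X'X^\top)\big].\tag{12}$$

For positive semidefinite $2\times2$ matrices $E,F$ and $u$ uniform on the circle,
$$\mathbb E(u^\top Eu)(u^\top Fu)=\tfrac18\big(\operatorname{tr}E\operatorname{tr}F+2\operatorname{tr}EF\big)\le\tfrac38\operatorname{tr}E\operatorname{tr}F .$$
Control does not increase $|\Delta|^2+|\Delta'|^2$. Therefore
$$T_v\preceq\tfrac38\big(T_0+T_1+\Sigma_0\operatorname{tr}\Sigma_1+\Sigma_1\operatorname{tr}\Sigma_0\big),\qquad b_v\le\tfrac38\big(b_0+b_1+1.1k(a_0+a_1)\big).$$
In particular, (11) persists at all heights above $h_0$.

Independence of the children gives
$$\begin{aligned}\mathbb EN^2&\ge0.9(a_0+a_1)-2\langle B_0,B_1\rangle+2\langle A_0,A_1\rangle\\&\ge0.9(a_0+a_1)-2d^{-1/3}-\tfrac12|A_0-A_1|^2 .\end{aligned}$$
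It also gives $\mathbb EN^2\le C(a_0+a_1)$ and $\mathbb EN^2D\le C(ka_0+ka_1+b_0+b_1)$. By Cauchy–Schwarz, $|A_v|^2\le1.1a_v$, and the last term of (12) has norm at most $1.1\|\tau\|_{L^2}\le C\rho\sqrt{a_0+a_1}$.

*A Lyapunov function.* Let $a(h)$, $b(h)$ and $\alpha(h)$ be the averages of $a_v$, $b_v$ and $|A_v|^2$ over height $h$. Let $\delta(h)$ be the average of $\frac14|A_0-A_1|^2$ over sibling pairs at that height. The estimates above and (9) yield
$$\begin{aligned}a(h+1)&\le a(h)-0.9\rho\,a(h)+\rho\,\delta(h)+\rho d^{-1/3}+C\rho^2\big(ka(h)+b(h)\big),\\ \alpha(h+1)&\le\alpha(h)-\delta(h)+C\rho\,a(h),\\ b(h+1)&\le\tfrac34b(h)+ka(h).\end{aligned}$$

Put $\Phi=a+\rho\alpha+\rho b/(4k)$. The terms in $\delta$ cancel. For large $K$,
$$\Phi(h+1)-\Phi(h)\le-\frac\rho2a(h)-\frac{\rho}{32k}b(h)+\rho d^{-1/3}\le-\frac\rho{32}\Phi(h)+\rho d^{-1/3}.$$
Moreover $a(h_0)=1$, so $\Phi(h_0)\le1+3\rho$.

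When the initial estimates fail, $|\boldsymbol\Delta|$ still does not increase. The factor for the whole round is thus at most
$$(1+3\rho)(1-\rho/32)^{\lfloor L/2\rfloor}+32d^{-1/3}+d^{-1}.$$
This is at most $e^{-\rho L/100}$ for large $d$, since $d^{-1/15}/K\le\rho\le1$. ∎

Write $\mathcal P_tf(\mathbf X)=\mathbb Ef(\mathbf S_t\mathbf X)$. By Lemma D.1 and (10), for each constant $a$, some number $t=\mathcal O(kL)$ of layers gives
$$\mathbb E|\boldsymbol\Delta_t|^2\le d^{-2a}|\boldsymbol\Delta|^2,\qquad\operatorname{Lip}(\mathcal P_tf)\le d^{-a}\operatorname{Lip}(f),\tag{13}$$
where Lipschitz constants refer to geodesic distance on $\mathcal V$.

### D.3. From contraction to total variation

Choose $t$ as in (13) with $a=2$. Let $\mathcal J$ be the differential of $\mathbf S_t\mathbf X$ in the angles, and let $\mathcal R$ be the linear map $\boldsymbol\Delta\mapsto\boldsymbol\Delta_t$. The vector $\boldsymbol\tau$ of all shifts satisfies
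$$\mathcal J\boldsymbol\tau=\mathcal R\boldsymbol\Delta-\mathbf S_t\boldsymbol\Delta,\qquad\|\boldsymbol\tau\|_2\le|\boldsymbol\Delta|,$$
the inequality coming from (9). Since $\mathbf S_t$ is an isometry between the tangent spaces, $\|\mathcal R\|\le\frac12$ implies $\mathcal{JJ}^*\succeq\frac14$. Summing (13) over an orthonormal basis of the tangent space shows that this fails with probability at most $4kd\cdot d^{-4}\le d^{-2}$.

Fix a smooth $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put
$$\chi=\varphi\big(\operatorname{tr}(\mathbf I+d^3\mathcal{JJ}^*)^{-1}\big),$$
with the trace taken on the tangent space. Then $\chi=1$ whenever $\mathcal{JJ}^*\succeq\frac14$, and $\mathcal{JJ}^*\succeq d^{-3}$ on the support of $\chi$.

Let $f:\mathcal V\to[0,1]$ be smooth, and put $g(\mathbf X)=\mathbb E[\chi f(\mathbf S_t\mathbf X)]$. Then $|\mathcal P_tf-g|\le d^{-2}$. With $\mathbf u=\mathcal J^*(\mathcal{JJ}^*)^{-1}\mathbf S_t\boldsymbol\Delta$, integration by parts on the torus of angles gives
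$$\partial_{\boldsymbol\Delta}g=\mathbb E\big[f(\mathbf S_t\mathbf X)\big(\partial_{\boldsymbol\Delta}\chi-\operatorname{div}_\theta(\chi\mathbf u)\big)\big].$$

There are at most $d^2$ angles. Each column of $\mathcal J$ is a product of rotations, with one rotation generator inserted, applied to $\mathbf X$. So $\mathcal J$, the tangent projections, and their first derivatives in the angles and in $\mathbf X$ are bounded by a fixed power of $d$. On the support of $\chi$, the same holds for $(\mathcal{JJ}^*)^{-1}$. Consequently $\operatorname{Lip}(g)\le d^{C}$ for an absolute constant $C$.

The diameter of $\mathcal V$ is polynomial in $d$. By (13), a further $t'=\mathcal O(kL)$ layers reduce the oscillation of $\mathcal P_{t'}g$ to at most $d^{-2}$. The oscillation of $\mathcal P_{t+t'}f$ is then at most $3d^{-2}\le d^{-1}$, uniformly in $f$.

So after $\mathcal O(k)$ sweeps, the laws from any two frames are within $d^{-1}$ in total variation. Repeating this block $q$ times gives $d^{-q}$. The law of $\mathbf{QX}$ is invariant for the chain, and the theorem follows. ∎
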